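\documentclass[12pt]{amsart}
\usepackage{fullpage}
\usepackage{amsfonts,amssymb,amsmath,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\newcommand{\obs}[1]{\vskip .25cm\noindent\textit{Observation #1.}}

\begin{document}

\title{Sharp inequalities for log-concave measures of centred convex sets}
\author{Claude}
\date{Autonomous unpublished manuscript}
\thanks{\textit{Key words or phrases.} Gaussian measure, log-concave measure,
correlation inequality, harmonic mean}
\thanks{\textit{2020 AMS subject classification} 60E15, 52A40, 28C20.}

\begin{abstract}
Let $\mu$ be a measure on $\RR^n$ with a log-concave density, and let $A,B$ be
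convex sets of finite positive measure whose $\mu$-barycentres are at the origin.
We show that $\mu(A)\mu(B)$ does not decrease when $A$ and $B$ are replaced by
their arithmetic and harmonic means. In particular
$\mu(A)\mu(B)\le\mu(2(A\cap B))\,\mu(\frac12(A+B))$, and the factor $2$ cannot be
lowered. For the standard Gaussian measure and such sets, we also find the best
constant in $\gamma(A)\gamma(B)\le C^n\gamma(pA\cap qB)\,\gamma(aA+bB)$ for all
positive $p,q,a,b$ with $a+b\ge1$.
\end{abstract}

\maketitle

\section{Introduction and statement of results}

Write $\gamma$ for the standard Gaussian measure on $\RR^n$. More generally, by a
log-concave measure we mean a measure of the form
$$
\mu(K)=\int_K e^{-V(x)}\,dx,
$$
not necessarily finite, where $V:\RR^n\to(-\infty,\infty]$ is convex and lower
semicontinuous. A convex set $A$ is \emph{centred} for $\mu$ if
$0<\mu(A)<\infty$ and $\int_A x\,d\mu=0$. When $\mu$ is even, every symmetric
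convex set of finite positive measure is centred.

Royen \cite{royen} showed that $\gamma(A)\gamma(B)\le\gamma(A\cap B)$ for
symmetric convex $A,B$. Combining Royen's work with an argument of Schechtman,
Schlumprecht \& Zinn \cite{SSZ}, Tehranchi \cite{T} obtained for such sets the
family of bounds
\begin{equation}\label{eq:T}
\gamma(A)\gamma(B)\le(1-s)^{-n/2}\,
\gamma\Big(\sqrt{\tfrac{2(1-s)}{1+t}}\,(A\cap B)\Big)\,
\gamma\Big(\sqrt{\tfrac{1-s}{2(1-t)}}\,(A+B)\Big),
\qquad \sqrt s\le t<1,
\end{equation}
and conjectured that $\gamma(A)\gamma(B)\le\gamma(A\cap B)\gamma(A+B)$.

After partial results of Assouline, Chor \& Sadovsky \cite{ACS}, the conjecture
was proved by Milman, Nakamura \& Tsuji \cite{MNT}. They showed more generally
\cite[Theorem 1.5]{MNT} that
\begin{equation}\label{eq:MNT}
\gamma(A)\gamma(B)\le\gamma\big(\tfrac1bA\cap\tfrac1aB\big)\,\gamma(aA+bB)
\end{equation}
for centred convex sets whenever $0<a,b\le1$ and
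\begin{equation}\label{eq:range}
3\min(a^2,b^2)+\max(a^2,b^2)\ge1 .
\end{equation}
They asked for the exact range of validity of \eqref{eq:MNT}, and noted that for
positive coefficients the conditions $a,b\le1\le a+b$ are necessary. The region
\eqref{eq:range} meets the segment $a+b=1$, $a,b>0$, only at its midpoint.
Al-Ghattas \& Gamarnik \cite{AG} have since proved the case $a=b=1$ with $A-B$ in
place of $A+B$. Versions of that case with different covariances, and for certain
Gaussian mixtures, appear in \cite{MNT2}.

Our main result shows that on the whole segment $a+b=1$ inequality \eqref{eq:MNT}
holds for every log-concave measure, and with a smaller set in place of the
intersection. For $a,b>0$ with $a+b=1$, put
\begin{equation}\label{eq:H}
H_{a,b}(A,B)=\bigcap_{0\le\theta\le1}C_\theta,
\qquad
C_\theta=\overline{\tfrac{\theta^2}{b}A+\tfrac{(1-\theta)^2}{a}B}.
\end{equation}
This set is a harmonic mean of $A$ and $B$. Indeed, if $A,B$ are convex bodies with
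positive support functions $h_A,h_B$, then minimising over $\theta$ gives
$$
H_{a,b}(A,B)=\Big\{x:\ \langle x,u\rangle\le
\frac{h_A(u)h_B(u)}{a\,h_A(u)+b\,h_B(u)}\ \text{ for all }u\ne0\Big\}.
$$

\begin{theorem}\label{th:main}
Let $\mu$ be a log-concave measure on $\RR^n$, let $A,B$ be convex sets centred
for $\mu$, and let $a,b>0$ with $a+b=1$. Then
\begin{equation}\label{eq:main}
\mu(A)\mu(B)\le\mu\big(H_{a,b}(A,B)\big)\,\mu(aA+bB)
\le\mu\big(\tfrac1bA\cap\tfrac1aB\big)\,\mu(aA+bB).
\end{equation}
\end{theorem}

For the Gaussian measure we also cover the rest of the triangle $a,b\le1\le a+b$.
This gives the following optimal form of \eqref{eq:T}, with four independent
dilations.

\begin{theorem}\label{th:gauss}
Let $p,q,a,b>0$ with $a+b\ge1$. For all convex sets $A,B\subseteq\RR^n$ centred
for $\gamma$,
\begin{equation}\label{eq:gauss}
\gamma(A)\gamma(B)\le C^n\,\gamma(pA\cap qB)\,\gamma(aA+bB),
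\qquad
C=\max\Big\{1,\frac1p,\frac1q,\frac1{pb},\frac1{qa}\Big\}.
\end{equation}
The constant is best possible in every dimension, even for symmetric sets.
\end{theorem}

With the dilations of \eqref{eq:T} we have $a=b\ge1/\sqrt2$ and
$$
C=\max\Big\{1,\sqrt{\tfrac{1+t}{2(1-s)}},\tfrac{\sqrt{1-t^2}}{1-s}\Big\}
\le(1-s)^{-1/2},
$$
so Theorem \ref{th:gauss} contains \eqref{eq:T}. The choice $p=1/b$, $q=1/a$ shows
that \eqref{eq:MNT} holds whenever $a,b\le1\le a+b$. This answers the question of
Milman, Nakamura \& Tsuji for positive coefficients, and hence completely for
symmetric sets. We do not treat non-symmetric sets with coefficients of opposite
signs. Nor do we determine the best constant when $a+b<1$. In that range it grows
exponentially with $n$ for every $p,q$, as one sees from $A=B=[-r,r]^n$ with $r$
large.

Setting $a=b=1/2$ in Theorem \ref{th:main} gives
$$
\mu(A)\mu(B)\le\mu\big(2(A\cap B)\big)\,\mu\big(\tfrac12(A+B)\big).
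$$
For a probability measure the last factor in \eqref{eq:main} may be dropped. What
remains is a correlation inequality with optimal dilations.

\begin{corollary}\label{cor}
Let $p,q>0$. The inequality $\mu(A)\mu(B)\le\mu(pA\cap qB)$ holds for all $n$, all
even log-concave probability measures $\mu$ on $\RR^n$ and all symmetric convex
sets $A,B$ if and only if $\frac1p+\frac1q\le1$.
\end{corollary}

Finally, the first inequality in \eqref{eq:main} is an equality when $\mu$ is
Lebesgue measure and $A,B$ are any symmetric boxes with parallel sides. It also
strengthens the midpoint form of the logarithmic Brunn--Minkowski inequality,
which was conjectured in \cite{BLYZ} and proved in \cite{OAI}. To see this, let
$\mu$ be even, let $A_0,B_0$ be symmetric convex bodies, and put
$$
A_{j+1}=\tfrac12(A_j+B_j),\qquad B_{j+1}=H_{1/2,1/2}(A_j,B_j).
$$
For $j\ge1$ we have $B_j\subseteq B_{j+1}\subseteq A_{j+1}\subseteq A_j$, and the
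first recursion shows that the two sequences have a common limit. Now
$h_{A_j}h_{B_j}$ is non-increasing in $j$, while $\mu(A_j)\mu(B_j)$ is
non-decreasing. Therefore
$$
\mu(A_0)\mu(B_0)\le
\mu\Big\{x:\langle x,u\rangle\le\sqrt{h_{A_0}(u)h_{B_0}(u)}\text{ for all }u\Big\}^2 .
$$
The result of \cite{OAI} is not used below.

The proofs are in the next section. We encode the centring by an exponential tilt,
and compare covariance matrices at a minimum of the deficit. This scheme is used by
Liu, Lu, Sun \& Yang \cite{LLSY} in their proof of Dar's conjecture, and by
Al-Ghattas \& Gamarnik \cite{AG}. The functional formulation is modelled on
\cite{MNT}. The idea of controlling mixed derivatives by a symmetric gradient
estimate is also taken from \cite{LLSY}, by way of its description in
\cite[Section 1.1.2]{AG}. Observation~2 should be regarded as a version of that
estimate, although we prove it in full. The main new steps are Observations 4
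and~5.

\section{The proofs}\label{se:proofs}

For a symmetric matrix $Q$ write $Q[v]=\langle Qv,v\rangle$. Call a function
$\phi:\RR^n\to\RR$ \emph{regular} if it is smooth and
$\lambda I\le\nabla^2\phi\le\Lambda I$ for some constants $0<\lambda\le\Lambda$.
For regular $\phi$ and $Q\ge0$ let
$$
\cF(\phi,Q)=\inf_{\ell\in\RR^n}\ \log\int
e^{-\phi(z)-\frac12Q[z]+\langle\ell,z\rangle}\,dz .
$$
The infimum is attained at a unique $\ell$, namely the one for which the
probability measure $\nu$ proportional to the integrand has mean zero. Let $\EE$
denote integration against $\nu$, and let $\Sigma=\EE\,zz^\top$. The results that
we quote from the literature are stated in Appendix \ref{ap:quoted}.

\obs{1} Comparing $\phi$ with quadratic polynomials gives
\begin{equation}\label{eq:Fbounds}
-\tfrac12\log\det(Q+\Lambda I)\le\cF(\phi,Q)+\phi(0)-\tfrac n2\log2\pi
\le-\tfrac12\log\det(Q+\lambda I),
\end{equation}
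and Theorem \ref{q:lc} gives
\begin{equation}\label{eq:cov}
Q+\lambda I\le\Sigma^{-1}\le Q+\Lambda I .
\end{equation}
Suppose that $\phi=\psi_1+\dots+\psi_m$ with each $\psi_k$ regular, and put
$$
P_k=\EE\big[z\,\nabla\psi_k(z)^\top\big].
$$
Integration by parts shows that $\sum_kP_k+\Sigma Q=I$. If
$\nabla^2\psi_k\ge\lambda I$, then since $\EE z=0$,
\begin{equation}\label{eq:trP}
\tr P_k=\EE\langle z,\nabla\psi_k(z)-\nabla\psi_k(0)\rangle\ge\lambda\tr\Sigma .
\end{equation}

By the implicit function theorem, $\cF$ is a $C^2$ function of $Q$ and of
translations of the $\psi_k$, and $\nabla_Q\cF=-\frac12\Sigma$. Given vectors
$u_k$, let $f(r)=\cF\big(\sum_k\psi_k(ru_k+\cdot),Q\big)$. We claim that for every
$\zeta\in\RR^n$,
\begin{equation}\label{eq:second}
-f''(0)\ge\Sigma^{-1}\Big[\zeta+\sum_kP_k(u_k-\zeta)\Big]-Q[\zeta],
\end{equation}
and that $-f''(0)=(\Sigma^{-1}-Q)[u_1]$ when $m=1$. Indeed,
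$f(r)-\frac12r^2Q[\zeta]=\inf_\ell g(r,\ell)$, where
$$
g(r,\ell)=\log\int
e^{-\sum_k\psi_k(z+ru_k)-\frac12Q[z+r\zeta]+\langle\ell,z\rangle}\,dz .
$$
The second derivative of this infimum at $r=0$ is
$\partial_r^2g-\Sigma^{-1}[\nabla_\ell\partial_rg]$. Here
$\nabla_\ell\partial_rg=-\sum_kP_ku_k-\Sigma Q\zeta$, and $\partial_r^2g\le0$ by
Pr\'ekopa's theorem. This proves \eqref{eq:second}. If $m=1$ and $\zeta=u_1$, then
$g$ is affine in $r$, so equality holds.

\obs{2} In the same setting, for all real $g_1,\dots,g_m$ and every matrix $M$
such that $M\Sigma$ is symmetric,
\begin{equation}\label{eq:trace}
\sum_k\tr\big(P_k(g_kI-M)^2\big)\ge0 .
\end{equation}
This is proved in Appendix \ref{ap:trace}. It is not needed for Theorem
\ref{th:gauss}.

\obs{3.1} Fix linear maps $L_k(x,y)=a_kx+b_ky$, $0\le k\le m$, with scalar
coefficients and $a_0,b_0>0$. Let $\phi_1,\phi_2,\chi,\psi_1,\dots,\psi_m$ be
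regular functions with
\begin{equation}\label{eq:hyp}
\sum_{k=1}^m\psi_k(L_k(x,y))+\chi(L_0(x,y))\le\phi_1(x)+\phi_2(y)
\qquad\text{for all }x,y\in\RR^n .
\end{equation}
Choose $\lambda,\Lambda$ to serve for all of them and for $\sum_k\psi_k$. Fix also
a set $\cA$ of quadruples $(\alpha,\beta,\rho,\sigma)$ of non-negative numbers such
that
\begin{itemize}
\item[(A1)] every element has $\rho\le\alpha+\beta$ and
$\sigma\le a_0\alpha+b_0\beta$;
\item[(A2)] every pair $\alpha,\beta>0$ occurs in an element with
$\rho\sigma=\alpha\beta$.
\end{itemize}
Let $\cK$ be the closed convex cone of quadruples $Q=(Q_1,Q_2,Q_3,Q_4)$ of positive
semidefinite matrices satisfying
\begin{equation}\label{eq:cone}
\rho^2Q_3+\sigma^2Q_4\le\alpha^2Q_1+\beta^2Q_2
\qquad\text{for all }(\alpha,\beta,\rho,\sigma)\in\cA .
\end{equation}
On $\RR^n\times\RR^n\times\cK$ define the deficit
\begin{align*}
D(x,y,Q)={}&\cF\Big(\sum_k\psi_k(L_k(x,y)+\cdot),Q_3\Big)
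+\cF\big(\chi(L_0(x,y)+\cdot),Q_4\big)\\
&-\cF\big(\phi_1(x+\cdot),Q_1\big)-\cF\big(\phi_2(y+\cdot),Q_2\big).
\end{align*}
Let $\Sigma_j$ be the covariance matrix belonging to the term containing $Q_j$, and
let $P_1,\dots,P_m$ belong to the term containing $Q_3$. In this observation and
the next, $c$ and $C$ are positive constants which may depend on $n$ and on the
data just fixed, but not on $(x,y,Q)$ or on the parameter $\delta$ below. We claim
that
\begin{equation}\label{eq:lower}
D(x,y,Q)\ge-C\tr\big((I+Q_3)^{-1}+(I+Q_4)^{-1}\big).
\end{equation}

First, every positive definite $R\in\cK$ has
$\det R_3\det R_4\le\det R_1\det R_2$. To check this, apply a congruence so that
$R_1=\diag(\alpha_i^{-2})$ and $R_2=\diag(\beta_i^{-2})$. By (A2) we have
$\rho_i^2(R_3)_{ii}+\sigma_i^2(R_4)_{ii}\le2$ with
$\rho_i\sigma_i=\alpha_i\beta_i$. Thus
$(R_3)_{ii}(R_4)_{ii}\le(\alpha_i\beta_i)^{-2}$, and Hadamard's inequality applies.
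By (A1) we may take $R=Q+(\lambda I,\lambda I,cI,cI)$ with $c$ small. Then
\eqref{eq:Fbounds} and \eqref{eq:hyp} give
$$
2D\ge\sum_{j=3,4}\big(\log\det(Q_j+cI)-\log\det(Q_j+\Lambda I)\big),
$$
which implies \eqref{eq:lower}.

\obs{3.2} Suppose that $D$ is negative somewhere. Then there is $c>0$ with the
following property. For arbitrarily small $\kappa>0$ there are a point $(x,y,Q)$
and positive definite matrices $\Gamma_1,\Gamma_2,\Gamma_4$, with
$\Gamma_4\ge\Sigma_4$, such that
\begin{equation}\label{eq:big}
\tr P_k\ge c\qquad(1\le k\le m),
\end{equation}
such that
\begin{equation}\label{eq:I}
\tr(R_3\Sigma_3)+\tr(R_4\Gamma_4)\le\tr(R_1\Gamma_1)+\tr(R_2\Gamma_2)
\end{equation}
for all $R\in\cK$, with equality for $R=Q$, and such that for all
$u,v,\zeta,\vartheta\in\RR^n$,
\begin{multline}\label{eq:II}
2\Big\langle\vartheta,\ \zeta+\sum_kP_k\big(L_k(u,v)-\zeta\big)\Big\rangle
-\Sigma_3[\vartheta]-Q_3[\zeta]+(\Sigma_4^{-1}-Q_4)[L_0(u,v)]\\
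\le(1+\kappa)\big(\Gamma_1^{-1}[u]+\Gamma_2^{-1}[v]\big)-Q_1[u]-Q_2[v].
\end{multline}

To prove this, fix $\eps>0$ such that $D\le-(n+2)\eps$ somewhere, and for
$\delta>0$ consider
$$
E=D+\eps\tr(I+Q_4)^{-1}
+\delta\big(|x|^2+|y|^2+\log\det(I+Q_1)+\log\det(I+Q_2)\big).
$$
By \eqref{eq:lower}, $D$ is bounded below. By (A2) and \eqref{eq:cone}, bounds on
$Q_1,Q_2$ give bounds on $Q_3,Q_4$. Hence $E$ attains its minimum, and the minimum
is at most $-\eps$ when $\delta$ is small. At a minimum point put
$$
\Gamma_j=\Sigma_j+2\delta(I+Q_j)^{-1}\quad(j=1,2),
\qquad
\Gamma_4=\Sigma_4+2\eps(I+Q_4)^{-2}.
$$
Then $2\nabla_QE=(\Gamma_1,\Gamma_2,-\Sigma_3,-\Gamma_4)$. We may move $Q$ in any
direction $R\in\cK$, and also in the direction $-Q$. This gives \eqref{eq:I}.

By \eqref{eq:cov} we have $\Sigma_j^{-1}+2\delta I\le(1+\kappa)\Gamma_j^{-1}$ for
$j=1,2$, with $\kappa=C\delta$. The second derivative of $E$ in the direction
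$(u,v)$ is non-negative. So \eqref{eq:II} follows from \eqref{eq:second}, its
equality case, and the inequality
$\Sigma_3^{-1}[w]\ge2\langle\vartheta,w\rangle-\Sigma_3[\vartheta]$.

It remains to prove \eqref{eq:big}. Given $(\alpha,\beta,\rho,\sigma)\in\cA$ and
$w\in\RR^n$, take $\zeta=\vartheta=0$ and $(u,v)=(\alpha w,\beta w)$ in
\eqref{eq:II}. Using (A1), $\Sigma_4^{-1}\ge Q_4$ and \eqref{eq:cone}, we find that
$$
R=\big((1+\kappa)\Gamma_1^{-1},\ (1+\kappa)\Gamma_2^{-1},\ Q_3,\ \Sigma_4^{-1}\big)
\in\cK .
$$
For this $R$, inequality \eqref{eq:I} reads
$$
2\eps\tr\big(\Sigma_4^{-1}(I+Q_4)^{-2}\big)\le2n\kappa+n-\tr(Q_3\Sigma_3).
$$
By \eqref{eq:cov} the right side is at most $2n\kappa+\Lambda\tr\Sigma_3$, and the
left side is at least $c\tr(I+Q_4)^{-1}$. Also
$\tr(I+Q_3)^{-1}\le C\tr\Sigma_3$. Since $D\le-\eps$ at our point,
\eqref{eq:lower} gives $\eps\le C(\kappa+\tr\Sigma_3)$. For small $\delta$,
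\eqref{eq:big} now follows from \eqref{eq:trP}.

Statements \eqref{eq:trace}, \eqref{eq:cone} and \eqref{eq:big}--\eqref{eq:II} are
invariant under a linear change of coordinates $z\mapsto Oz$. Here covariances and
the $\Gamma_j$ transform as $O\Sigma O^\top$, the $Q_j$ as $O^{-\top}Q_jO^{-1}$,
and the $P_k$ as $OP_kO^{-1}$. We may therefore assume that $\Gamma_1$ and
$\Gamma_2$ are diagonal.

\obs{4} Let $\eta>0$ and $\theta_1,\dots,\theta_m\in[0,1]$, and take
\begin{equation}\label{eq:formsH}
L_0(x,y)=x+y,\qquad L_k(x,y)=\theta_k^2x+(1-\theta_k)^2y+\eta(x+y),
\end{equation}
$$
\cA=\Big\{\Big(\alpha,\beta,\frac{\alpha\beta}{\alpha+\beta},\alpha+\beta\Big):
\alpha,\beta>0\Big\}.
$$
Then $D\ge0$.

Suppose not, and apply Observation 3.2. After rescaling the coordinates we have
$$
\Gamma_1=\diag(t_i^{-2}),\qquad\Gamma_2=\diag((1-t_i)^{-2}),\qquad0<t_i<1 .
$$
Put $d_i=t_i(1-t_i)$, $G=\diag(2t_i-1)$, $g_k=2\theta_k-1$, $P=\sum_kP_k$ and
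$\Delta=I-\Sigma_3$. We first show that
\begin{equation}\label{eq:slack}
\Delta\ge0,\qquad\Gamma_4\le\diag(d_i^{-2}),\qquad Q_3\Delta=0 .
\end{equation}

Let $\mathcal M_3,\mathcal M_4$ be the matrix means of Theorem \ref{q:means}, so
that $\mathcal M_3(\Gamma_1,\Gamma_2)=I$ and
$\mathcal M_4(\Gamma_1,\Gamma_2)=\diag(d_i^{-2})$. Given $R_3,R_4\ge0$, the
function
$$
\Phi(X,Y)=\tr\big(R_3\mathcal M_3(X,Y)\big)+\tr\big(R_4\mathcal M_4(X,Y)\big)
$$
is non-negative, concave and homogeneous of degree one on positive definite pairs.
Its supergradient at $(\Gamma_1,\Gamma_2)$ therefore provides $R_1,R_2\ge0$ with
$\Phi(X,Y)\le\tr(R_1X)+\tr(R_2Y)$, and with equality at $(\Gamma_1,\Gamma_2)$.
Testing on pairs $(\alpha^2X,\beta^2X)$ shows that $R\in\cK$. So \eqref{eq:I} gives
$$
\tr(R_3\Sigma_3)+\tr(R_4\Gamma_4)\le\tr R_3+\tr\big(R_4\diag(d_i^{-2})\big).
$$
As $R_3,R_4$ are arbitrary, the first two parts of \eqref{eq:slack} follow. Next
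take the $i$th diagonal entry of \eqref{eq:cone} for the element
$(t_i^{-1},(1-t_i)^{-1},1,d_i^{-1})$, sum over $i$, and use the equality case of
\eqref{eq:I}:
$$
\tr Q_3+\tr\big(Q_4\diag(d_i^{-2})\big)\le\tr(Q_1\Gamma_1)+\tr(Q_2\Gamma_2)
=\tr(Q_3\Sigma_3)+\tr(Q_4\Gamma_4).
$$
Hence $\tr(Q_3\Delta)\le0$, which completes the proof of \eqref{eq:slack}. In
particular $P=I-\Sigma_3Q_3=I-Q_3$ and $P\Delta=\Delta$.

We now use \eqref{eq:II} twice. First take $u=(1-t_i)e_i$, $v=t_ie_i$ and
$\zeta=\vartheta=d_ie_i$. Then
$$
L_k(u,v)-\zeta=\big((\theta_k-t_i)^2+\eta\big)e_i .
$$
The terms containing $Q$ may be discarded, by \eqref{eq:cone} for the element
$(1-t_i,t_i,d_i,1)$. Also $\Sigma_4^{-1}[e_i]\ge d_i^2$ by \eqref{eq:slack}. What is
left is
$$
2d_i\sum_k(P_k)_{ii}\big((\theta_k-t_i)^2+\eta\big)+d_i^2\Delta_{ii}
\le2\kappa d_i^2 .
$$
Multiply by $2/d_i$ and sum over $i$. Since $4\diag(d_i)=I-G^2$, we obtain
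\begin{equation}\label{eq:one}
\sum_k\tr\big(P_k(g_kI-G)^2\big)
\le-4\eta\tr P-\tfrac12\tr\big((I-G^2)\Delta\big)+n\kappa .
\end{equation}

Second, take $(u,v)=(w,-w)$ and $\zeta=\vartheta=Gw$. Then $L_0(u,v)=0$ and
$L_k(u,v)=g_kw$. We discard $-Q_1[w]-Q_2[w]$, and note that
$\Gamma_1^{-1}+\Gamma_2^{-1}=\frac12(I+G^2)\le I$. This gives
$$
2\sum_k\big\langle Gw,P_k(g_kI-G)w\big\rangle
\le\tfrac12(I-G^2)[w]+(Q_3-\Delta)[Gw]+\kappa|w|^2 .
$$
Summing over the columns $w$ of $\Delta^{1/2}$ yields
\begin{equation}\label{eq:two}
2\sum_k\tr\big(P_k(g_kI-G)\Delta G\big)
\le\tfrac12\tr\big((I-G^2)\Delta\big)+\tr\big((Q_3-\Delta)G\Delta G\big)+n\kappa .
\end{equation}

Finally, let $M=\Sigma_3G=G-\Delta G$, so that $M\Sigma_3$ is symmetric. We have
$$
(g_kI-M)^2=(g_kI-G)^2+2(g_kI-G)\Delta G
+\big(G\Delta G-\Delta G^2+\Delta G\Delta G\big).
$$
Because $P=I-Q_3$ and $P\Delta=\Delta$,
$$
\tr\big(P(G\Delta G-\Delta G^2+\Delta G\Delta G)\big)
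=-\tr\big((Q_3-\Delta)G\Delta G\big).
$$
When this identity is added to \eqref{eq:one} and \eqref{eq:two}, every term on the
right containing $\Delta$ cancels. By Observation 2,
$$
0\le\sum_k\tr\big(P_k(g_kI-M)^2\big)\le-4\eta\tr P+2n\kappa .
$$
For small $\kappa$ this contradicts \eqref{eq:big}.

\obs{5.1} Fix $0<a\le b\le1$ with $a+b\ge1$, and let $L_0(x,y)=ax+by$. Let $\cA$
consist of all $(|X|,|Y|,|Z|,\sigma)$, where $X,Y,Z\in\RR^3$ and $\sigma\ge0$
satisfy
\begin{equation}\label{eq:adm}
\begin{gathered}
\langle X,Z\rangle=b|Z|^2,\qquad\langle Y,Z\rangle\ge a|Z|^2,\\
\sigma^2\le|aX+bY|^2,\qquad|Z|^2+\sigma^2\le|X|^2+|Y|^2 .
\end{gathered}
\end{equation}
Then (A1) holds and $(I,I,I,I)\in\cK$. To check (A2), let $\alpha,\beta>0$ and put
$$
\sigma=\max\{a\alpha,\ b\beta,\ \min(\alpha,\beta)\},\qquad\rho=\alpha\beta/\sigma .
$$
Since $\sigma$ lies between $\alpha$ and $\beta$, we have
$\rho^2+\sigma^2\le\alpha^2+\beta^2$. Also $b\rho\le\alpha$ and $a\rho\le\beta$.
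Take $Z=(\rho,0,0)$ and $X=(b\rho,\sqrt{\alpha^2-b^2\rho^2},0)$.

If $a\alpha\le b\beta$, take $Y=(\beta/\alpha)X$. Then
$\langle Y,Z\rangle\ge a\rho^2$ and $|aX+bY|=a\alpha+b\beta\ge\sigma$.

If $a\alpha>b\beta$, then $\sigma=\max(a\alpha,\beta)$, and we take
$Y=(a\rho,\sqrt{\beta^2-a^2\rho^2},0)$. Since $|aX+bY|\ge a\alpha$, only the case
$r:=a\alpha/\beta\in(b,1)$ needs attention. There $\sigma=\beta$, $\rho=\alpha$ and
$$
\frac{|aX+bY|^2}{\beta^2}=r^2+b^2+2b^2r^2+2br\sqrt{(1-b^2)(1-r^2)} .
$$
The last term is at least $2b^2(1-r^2)$, so the right side is at least
$r^2+3b^2\ge4b^2\ge1$.

\obs{5.2} With $L_0$ and $\cA$ as in Observation 5.1, let $m=2$, $\eta>0$ and
\begin{equation}\label{eq:formsG}
L_1(x,y)=x/b,\qquad L_2(x,y)=(1+\eta)y/a .
\end{equation}
Then $D\ge0$.

Suppose not, apply Observation 3.2 with $\Gamma_1,\Gamma_2$ diagonal, and fix $i$.
Consider the set of $w\in\RR^4$ for which some solution of \eqref{eq:adm} has
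$$
|X|^2\le w_1,\qquad|Y|^2\le w_2,\qquad|Z|^2\ge w_3,\qquad\sigma^2\ge w_4 .
$$
Conditions \eqref{eq:adm} are linear in $\sigma^2$ and the Gram matrix of $X,Y,Z$,
so this set is a convex cone. It is closed, because the last condition in
\eqref{eq:adm} gives compactness. It contains
$$
w=\big((\Gamma_1)_{ii},(\Gamma_2)_{ii},(\Sigma_3)_{ii},(\Gamma_4)_{ii}\big).
$$
Otherwise some functional $r_1w_1+r_2w_2-r_3w_3-r_4w_4$ would be non-negative on
the cone and negative at this point. All the $r_j$ would be non-negative, and
$R_j=r_je_ie_i^\top$ would define an element of $\cK$ violating \eqref{eq:I}.

Take a corresponding solution $X,Y,Z,\sigma$. Apply \eqref{eq:II} with $u=X_le_i$,
$v=Y_le_i$, $\zeta=Z_le_i$ and $\vartheta=\zeta/|Z|^2$, and sum over $l=1,2,3$. The
coefficient of $(P_1)_{ii}$ vanishes. Since $\Sigma_4^{-1}\ge Q_4$, we may replace
$|aX+bY|^2$ by $\sigma^2$, and then discard the terms containing $Q$ by
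\eqref{eq:cone}. We also have $(\Sigma_3)_{ii}\le|Z|^2$ and
$\sigma^2\Sigma_4^{-1}[e_i]\ge\sigma^2/(\Sigma_4)_{ii}\ge1$. Therefore
$$
2+2\omega(P_2)_{ii}\le2(1+\kappa),
\qquad\text{where }\ \omega=\frac{(1+\eta)\langle Y,Z\rangle}{a|Z|^2}-1\ge\eta .
$$
Thus $(P_2)_{ii}\le\kappa/\eta$ for every $i$. For small $\kappa$ this contradicts
\eqref{eq:big}.

\obs{6} Consider either of the settings of Observations 4 and 5.2, but now with
$\eta=0$. Let $\phi_1,\phi_2,\chi,\psi_k$ be proper lower semicontinuous convex
functions satisfying \eqref{eq:hyp}. Let $Q\in\cK$, and suppose that for $j=1,2$
the function $e^{-\phi_j(z)-\frac12Q_j[z]}$ has finite positive integral $m_j$ and
barycentre $0$. Then
\begin{equation}\label{eq:functional}
m_1m_2\le\int e^{-\sum_k\psi_k(z)-\frac12Q_3[z]}\,dz\
\int e^{-\chi(z)-\frac12Q_4[z]}\,dz .
\end{equation}

To see this, write $\psi^{(r)}(z)=\inf_w\{\psi(w)+r|z-w|^2\}$. This function is
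convex, has a Lipschitz gradient, and increases to $\psi$ as $r\to\infty$.
Inequality \eqref{eq:hyp} passes to $\psi_k^{(r)}$, $\chi^{(r)}$ and
$\phi_j^{(Cr)}$, with $C$ depending only on the maps $L_k$. Fix $r$ and $\eps>0$.
Convolve each of these functions with a narrow centred Gaussian, which raises it by
an amount between $0$ and $\eps$. Then add $\eps|z|^2$ to each function on the left
of \eqref{eq:hyp}, and $C'\eps(1+|z|^2)$ to each function on the right. The
resulting functions are regular. If $C'$ is large, again depending only on the
$L_k$, they satisfy \eqref{eq:hyp} with $\eps(1+|x|^2+|y|^2)$ to spare. Their
gradients grow at most linearly, so they also satisfy \eqref{eq:hyp} for some small
$\eta>0$. Hence $D(0,0,Q)\ge0$ for these functions.

The modified $\phi_j$ is at most $\phi_j+(C'+1)\eps(1+|z|^2)$. By Jensen's
inequality and the barycentre assumption, its value of $\cF$ is at least
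$\log m_j-O(\eps)$, uniformly in $r$. In the other two terms of $D$ we take
$\ell=0$. This gives
$$
e^{-O(\eps)}m_1m_2\le
\int e^{-\sum_k\psi_k^{(r)}(z)-\eps|z|^2-\frac12Q_3[z]}\,dz\
\int e^{-\chi^{(r)}(z)-\eps|z|^2-\frac12Q_4[z]}\,dz .
$$
Let $r\to\infty$, using dominated convergence, and then let $\eps\downarrow0$.

\vskip .5cm

We can now prove Theorem \ref{th:main}. Write $\iota_K$ for the function equal to
$0$ on the closure of $K$ and to $+\infty$ elsewhere, and recall that the boundary
of a convex set is null. Choose $\theta_1=1$, any
$\theta_2,\dots,\theta_{m-1}\in[0,1]$, and $\theta_m=b$. Put
\begin{gather*}
\phi_1(x)=(V+\iota_A)(x/a),\qquad\phi_2(y)=(V+\iota_B)(y/b),\qquad
\chi=V+\iota_{aA+bB},\\
\psi_k(z)=\iota_{C_{\theta_k}}\Big(\frac z{ab}\Big)\quad(k<m),\qquad
\psi_m(z)=V\Big(\frac z{ab}\Big).
\end{gather*}
Use the maps \eqref{eq:formsH} with $\eta=0$, and write $x=ax'$, $y=by'$. If
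$x'\in\overline A$ and $y'\in\overline B$, then $L_k(x,y)/(ab)\in C_{\theta_k}$, so
\eqref{eq:hyp} reduces to
$$
V(bx'+ay')+V(ax'+by')\le V(x')+V(y').
$$
This holds by convexity. Observation 6 with $Q=0$ gives, after cancelling $(ab)^n$,
$$
\mu(A)\mu(B)\le\mu\Big(\bigcap_{k<m}C_{\theta_k}\Big)\,\mu(aA+bB).
$$
The set $C_1=\overline{A/b}$ has finite measure. Indeed, $V(0)<\infty$ and
$V(x/b)\ge V(0)+(V(x)-V(0))/b$, while $e^{-V}$ is integrable, and hence bounded, on
$A$. The intersection of closed sets in \eqref{eq:H} equals that of a countable
subfamily. Letting $m\to\infty$ proves the first inequality in \eqref{eq:main}. The
second holds because $H_{a,b}(A,B)\subseteq C_0\cap C_1$. \qed

\vskip .25cm

For Theorem \ref{th:gauss}, suppose first that $a,b\le1$. By symmetry we may assume
that $a\le b$. Apply Observation 6 in the setting of Observation 5.2, with
$Q=(I,I,I,I)$ and
$$
\phi_1=\iota_A,\quad\phi_2=\iota_B,\quad\psi_1=\iota_{A/b},\quad
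\psi_2=\iota_{B/a},\quad\chi=\iota_{aA+bB}.
$$
The result is \eqref{eq:MNT}. In general, put $a'=\min(a,1)$ and $b'=\min(b,1)$, so
that $a'+b'\ge1$. With $C$ as in \eqref{eq:gauss} we have $Cp\ge1/b'$ and
$Cq\ge1/a'$. Both sets contain the origin, and $\gamma(CK)\le C^n\gamma(K)$ because
$C\ge1$. Hence
\begin{align*}
\gamma(A)\gamma(B)
&\le\gamma\big(\tfrac1{b'}A\cap\tfrac1{a'}B\big)\,\gamma(a'A+b'B)\\
&\le\gamma\big(C(pA\cap qB)\big)\,\gamma(aA+bB)\\
&\le C^n\,\gamma(pA\cap qB)\,\gamma(aA+bB).
\end{align*}
For optimality, let $A,B$ be balls about the origin with radii $(\infty,\infty)$,
$(\eps,\infty)$, $(\infty,\eps)$, $(\eps^2,\eps)$ or $(\eps,\eps^2)$. As
$\eps\downarrow0$, these choices produce the five entries in the definition of $C$.
\qed

\vskip .25cm

In Corollary \ref{cor}, sufficiency follows from Theorem \ref{th:main}. For
necessity, let $\mu$ be uniform on the unit ball of $\ell_1^n$, which has volume
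$2^n/n!$. Take $A=[-\eps,\eps]^k\times\RR^{n-k}$ and
$B=\RR^k\times[-\eps,\eps]^{n-k}$. As $\eps\downarrow0$ the assumed inequality
becomes $\binom nk\le p^kq^{n-k}$. By the binomial theorem
$(\frac1p+\frac1q)^n\le n+1$ for every $n$, so $\frac1p+\frac1q\le1$. \qed

\section{Appendix: The trace inequality}\label{ap:trace}

Here we prove Observation 2. We work with the moment map of Cordero-Erausquin \&
Klartag \cite{CK}. Calculations of the kind below go back to Klartag \cite{K}, and
the use of the moment map as a Stein kernel is due to Fathi \cite{F}. As noted in
the introduction, the idea of using a symmetric gradient comes from \cite{LLSY}.

Write $d\nu=e^{-U}dz$, and adjust the constants so that
$\lambda I\le\nabla^2U\le\Lambda I$. Let $\partial_i^*=-\partial_i+\partial_iU$ be
the adjoint of $\partial_i$ in $L^2(\nu)$. In Steps 1--4, repeated coordinate
indices are summed, and $C$ may depend on $\nu$.

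\vskip .25cm
\noindent\textit{Step 1: the moment map.}
Consider the convex functions $w$ with $w(0)=0$, $\nabla w(0)=0$ and
$\Lambda^{-1}I\le\nabla^2w\le\lambda^{-1}I$ in the sense of distributions. They form
a convex set which is compact for locally uniform convergence. Given such a $w$,
take the convex function whose gradient transports the probability measure
proportional to $e^{-w}$ onto $\nu$, and subtract its tangent plane at $0$. By
Theorem \ref{q:caff}(i), applied to the transport map and to its inverse, the result
lies in the same set. It depends continuously on $w$, by uniqueness and stability of
optimal maps.

The Schauder--Tychonoff theorem gives a fixed point $w$. Thus $\nabla w+v$
transports the normalised measure $e^{-w}$ onto $\nu$, for some constant vector $v$.
Taking means shows that $v=0$. Consequently
$$
\log\det\nabla^2w=U(\nabla w)-w+\text{constant},
$$
and $w$ is smooth by Theorem \ref{q:caff}(ii) and Schauder estimates.

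Moreover $|\nabla^3w(p)|\le C(1+|p|)$. To see this, let $r=1/(1+|p|)$ and consider
$\tilde w(y)=r^{-2}w(p+ry)$ on the unit ball. The gradient of
$\log\det\nabla^2\tilde w$ is
$$
\nabla^2\tilde w(y)\,r\nabla U(\nabla w(p+ry))-r\nabla w(p+ry).
$$
The vector fields $r\nabla U(\nabla w(p+ry))$ and $r\nabla w(p+ry)$ are bounded and
Lipschitz, uniformly in $p$. Theorem \ref{q:caff}(ii) therefore gives a uniform
interior H\"older bound for $\nabla^2\tilde w$. Schauder estimates for the
differentiated equation then bound $\nabla^3\tilde w(0)=r\nabla^3w(p)$.

Let $\varphi$ be the Legendre transform of $w$, and put
$\tau=(\nabla^2\varphi)^{-1}=\nabla^2w\circ\nabla\varphi$. Then $\tau$ and
$\tau^{-1}$ are bounded, and $|\nabla\tau|\le C(1+|z|)$. Integrating by parts
against $e^{-w}$ gives
\begin{equation}\label{eq:stein}
\partial_i^*\tau_{ij}=z_j,\qquad\EE\big[z\,\nabla\varphi^\top\big]=I .
\end{equation}

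\vskip .25cm
\noindent\textit{Step 2: a symmetric gradient problem.}
For a vector field $\xi\in H^1(\nu)$ put
$$
J_{ij}=\partial_i\xi_j,\qquad S=\tfrac12(J+J^\top),\qquad W=\tau S\tau,\qquad
N=\tau S,\qquad R=\tau J .
$$
Since $\EE z=0$ and $M\Sigma$ is symmetric, the functional
$\xi'\mapsto\EE\langle Mz,\xi'\rangle$ vanishes on the fields $v+\Omega z$ with
$\Omega$ antisymmetric. By Theorem \ref{q:korn} and the Lax--Milgram lemma, there is
$\xi\in H^1(\nu)$ such that
\begin{equation}\label{eq:weak}
\EE\big[W_{ij}\partial_i\xi'_j\big]=\EE\langle Mz,\xi'\rangle
\qquad\text{for all }\xi'\in H^1(\nu).
\end{equation}
This is a strongly elliptic system with smooth coefficients. So $\xi$ is smooth and
$\partial_i^*W_{ij}=(Mz)_j$. Taking $\xi'=M^\top\nabla\varphi$ and $\xi'=\xi$, and
using \eqref{eq:stein}, we get
\begin{equation}\label{eq:means}
\EE\tr(MN)=\tr M^2,\qquad
\EE\tr(NR)=\EE\langle Mz,\xi\rangle=\EE\tr(MR).
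\end{equation}

\vskip .25cm
\noindent\textit{Step 3: a pointwise identity.}
Define
$$
q=\partial_kW_{ij}\,\partial_iN_{kj}
+\tau_{il}\,\partial_kN_{jl}\,\partial_iR_{kj}
-\partial_k\tau_{il}\,\partial_iN_{jl}\,R_{kj}.
$$
We show that $q\ge0$. This expression is invariant under linear changes of
coordinates, when $\xi$ is treated as a covector field. So we may compute at a point
where $\tau=I$. There $\partial_k\tau_{ij}=-\varphi_{ijk}$, where
$\varphi_{ijk}=\partial_i\partial_j\partial_k\varphi$. Since
$\partial_iR_{kj}=\partial_i\partial_k\xi_j-\varphi_{ikl}J_{lj}$, the third term of
$q$ cancels part of the second, leaving
$$
q=\partial_kW_{ij}\,\partial_iN_{kj}+\partial_kN_{ji}\,\partial_i\partial_k\xi_j .
$$
For each triple $(i,j,k)$ put
$$
X_1=\partial_j\partial_k\xi_i,\qquad Y_1=\varphi_{jkl}S_{li},\qquad
Z_1=\partial_iS_{jk}-Y_1 .
$$
Define the quantities with subscript $2$, respectively $3$, by letting $j$,
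respectively $k$, play the role of $i$. Thus $Z_1=\frac12(X_2+X_3)-Y_1$. Sums over
all triples are unchanged by permuting the subscripts, so
\begin{align*}
q&=\sum_{i,j,k}\Big[\Big(\tfrac{X_1+X_2}2-Y_1-Y_2\Big)\Big(\tfrac{X_2+X_3}2-Y_2\Big)
+\Big(\tfrac{X_1+X_2}2-Y_1\Big)X_2\Big]\\
&=\sum_{i,j,k}\Big[\tfrac34X_1^2+\tfrac54X_1X_2-X_1Y_1-3X_1Y_2+Y_1^2+Y_1Y_2\Big]\\
&=\sum_{i,j,k}\big[Z_1^2+Z_1Z_2\big]
=\sum_{i,j,k}\Big[\tfrac12Z_1^2+\tfrac16(Z_1+Z_2+Z_3)^2\Big].
\end{align*}
Hence $q\ge0$. With the bounds of Step 1, the last expression also shows that
\begin{equation}\label{eq:grad}
|\nabla W|+|\nabla N|\le C\big(\sqrt q+(1+|z|)|J|\big).
\end{equation}

\vskip .25cm
\noindent\textit{Step 4: an energy bound.}
We claim that
\begin{equation}\label{eq:energy}
\EE\tr\big(\nabla^2U\,W\tau^{-1}W\big)\le\tr M^2 .
\end{equation}
Since $W_{ij}=\tau_{il}N_{jl}$, the equation for $\xi$ can be written in two ways:
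$$
(Mz)_j=\partial_i^*W_{ij}=z_lN_{jl}-\tau_{il}\partial_iN_{jl}.
$$
Applying $\partial_k$ to each form gives
\begin{align*}
M_{jk}&=\partial_i^*(\partial_kW_{ij})+(\partial_i\partial_kU)W_{ij},\\
M_{jk}&=N_{jk}+\partial_i^*(\tau_{il}\partial_kN_{jl})
-\partial_k\tau_{il}\,\partial_iN_{jl}.
\end{align*}
For $r\ge1$, let $\omega$ be a smooth cut-off with $0\le\omega\le1$ and
$|\nabla\omega|\le2/r$, equal to $1$ for $|z|\le r$ and to $0$ for $|z|\ge2r$.
Multiply the first equation by $\omega^2N_{kj}$ and the second by $\omega^2R_{kj}$.
Adding and integrating by parts,
$$
\EE\,\omega^2\tr(MN+MR-NR)
=\EE\,\omega^2\big(\tr(\nabla^2U\,W\tau^{-1}W)+q\big)+e,
$$
where
$$
e=2\,\EE\,\omega\,\partial_i\omega\,
\big(\partial_kW_{ij}\,N_{kj}+\tau_{il}\,\partial_kN_{jl}\,R_{kj}\big).
$$
By \eqref{eq:grad} and Young's inequality,
$|e|\le\EE\,\omega^2q+C\int_{|z|\ge r}|J|^2\,d\nu$. Letting $r\to\infty$ and using
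\eqref{eq:means} proves \eqref{eq:energy}.

\vskip .25cm
\noindent\textit{Step 5: conclusion.}
Recall that $\nabla^2U=\sum_k\nabla^2\psi_k+Q$. By \eqref{eq:stein}, and by
\eqref{eq:weak} with $\xi'=\nabla\psi_k$,
$$
\tr P_k=\EE\tr(\nabla^2\psi_k\,\tau),\qquad
\tr(P_kM)=\EE\tr(\nabla^2\psi_k\,W).
$$
Linear test functions give $\EE\tau=\Sigma$ and $\EE W=M\Sigma$. Averaging the
inequality $(W-M\tau)\tau^{-1}(W-M\tau)^\top\ge0$ then shows that
$\EE[W\tau^{-1}W]\ge M\Sigma M^\top=M^2\Sigma$. Together with \eqref{eq:energy},
this yields
$$
\sum_k\EE\tr\big(\nabla^2\psi_k\,W\tau^{-1}W\big)
\le\tr\big((I-\Sigma Q)M^2\big)=\sum_k\tr(P_kM^2).
$$
Therefore
$$
\sum_k\tr\big(P_k(g_kI-M)^2\big)
\ge\sum_k\EE\tr\big(\nabla^2\psi_k\,(g_k\tau-W)\tau^{-1}(g_k\tau-W)\big)\ge0,
$$
which is \eqref{eq:trace}. \qed

\section{Appendix: Quoted results}\label{ap:quoted}

Apart from textbook facts about optimal transport and linear elliptic equations,
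the proofs use the following results. The first collects Pr\'ekopa's theorem
\cite{P}, the Brascamp--Lieb variance inequality \cite{BL} for linear functions, and
the Cram\'er--Rao inequality.

\begin{theorem}\label{q:lc}
Marginals of log-concave functions are log-concave. If $e^{-U}$ is a smooth
probability density with covariance $\Sigma$, and $K_1\le\nabla^2U\le K_2$ for
constant positive definite matrices $K_1,K_2$, then $K_1\le\Sigma^{-1}\le K_2$.
\end{theorem}

The next is a special case of the theory of Kubo \& Ando \cite{KA}, applied to the
operator monotone functions $f_3(x)=(1+x^{-1/2})^{-2}$ and $f_4(x)=(1+x^{1/2})^2$.

\begin{theorem}\label{q:means}
For $j=3,4$, the map
$$
\mathcal M_j(X,Y)=X^{1/2}f_j\big(X^{-1/2}YX^{-1/2}\big)X^{1/2}
$$
is jointly concave on pairs of positive definite matrices, with respect to the
semidefinite order.
\end{theorem}

Both parts of the following are due to Caffarelli. For (i) see \cite{C00} and
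\cite{CP}, and for (ii) see \cite{C90}. The Hessian bounds are meant in the sense of
distributions.

\begin{theorem}\label{q:caff}
Let $\alpha,\beta>0$.
\begin{itemize}
\item[(i)] If $e^{-U_0}$ and $e^{-U_1}$ are probability densities on $\RR^n$ with
$\nabla^2U_0\le\beta I$ and $\nabla^2U_1\ge\alpha I$, then the Brenier map from the
first to the second is $\sqrt{\beta/\alpha}$-Lipschitz.
\item[(ii)] If $\alpha I\le\nabla^2w\le\beta I$ on the unit ball and
$\log\det\nabla^2w=f$ almost everywhere, with $f$ Lipschitz, then $\nabla^2w$ is
H\"older continuous on the ball of radius $1/2$. The exponent and the norm are
controlled by $n$, $\alpha$, $\beta$ and the Lipschitz constant of $f$.
\end{itemize}
\end{theorem}

The last is the weighted Korn inequality of Carrapatoso, Dolbeault, H\'erau,
Mischler \& Mouhot \cite{CDHMM}, combined with the Poincar\'e inequality.

\begin{theorem}\label{q:korn}
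Let $d\nu=e^{-U}dz$ be a probability measure with mean zero and $U$ regular. There is
a constant $C$ such that every vector field $\xi\in H^1(\nu)$ satisfies
$$
\inf_{v,\Omega}\|\xi-v-\Omega z\|_{H^1(\nu)}
\le C\,\|\nabla\xi+\nabla\xi^\top\|_{L^2(\nu)},
$$
where $v$ ranges over $\RR^n$ and $\Omega$ over the antisymmetric matrices.
\end{theorem}

\end{document}
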